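# Robustness Is at Odds with Label-Linear Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsipras et al. exhibited a task on which a standard SVM is broken by $\ell_\infty$ perturbations of size $O(1/\sqrt d)$, while adversarial training withstands perturbations of constant size. We determine how far this separation extends. We construct a random task on which *every* learner that is linear in the labels falls to chance at radius $O(1/\sqrt d)$, even with infinite data, although a vote of constantly many features is robust at constant radius. This covers ridge regression with any kernel, on any representation learned from unlabeled data, with any label-blind augmentation. The radius is optimal: one such learner attains it on every task that admits a robust classifier. For unrestricted standard training with a fixed label-preserving augmentation, we show that the corresponding radius is $\Theta(\log d/d)$.

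## 1 Introduction

Accurate classifiers can often be fooled by tiny changes to their inputs. Tsipras et al. (2019) explained this through a model with one robust feature and $d$ weak ones. In that model, a soft-margin SVM with infinite data fails at radius $O(1/\sqrt d)$, whereas its adversarially trained counterpart tolerates a constant radius. They concluded that robustness calls for training methods designed for it.

However, that separation concerns one algorithm. Standard training leaves a great deal of freedom: one can change the kernel, learn a representation from unlabeled data, augment the data, or average scores over noise. *Can some combination of these choices replace adversarial training?* And if not, *how much robustness does the best combination give up?*

**Our contributions.** We answer both questions for two broad families of learners. Suppose a task admits a classifier with small constant robust error at a constant radius. The table gives the largest radius at which each family can guarantee small robust error.

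| Learners, given infinite data | Radius |
|---|---|
| Adversarial training | $\Theta(1)$ |
| All learners that are linear in the labels (Theorems 2.1 and 2.2) | $\Theta(1/\sqrt d)$ |
| Bayes classifiers of augmented data (Theorems 3.1 and 3.2) | $\Theta(\log d/d)$ |

Beyond the last two radii, our examples reduce robust accuracy to chance. The lower bounds place no restriction on model size, norm, smoothness or computation.

## 2 On the Price of Standard Training

**Adversarial robustness.** A *task* is a distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$. The robust accuracy of a classifier $f$ is
$$\mathrm{Acc}_\varepsilon(f)=\Pr_{(x,y)\sim\mathcal D}\big[f(x')=y\text{ whenever }\|x'-x\|_\infty\le\varepsilon\big].$$
Like Tsipras et al., we work with infinite data, so a *learner* is a map $\mathcal D\mapsto f_{\mathcal D}$. It may use a random seed independent of the task. We assume joint measurability throughout and set $\mathrm{sign}(0)=1$.

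**Label-convex learners.** Our main result needs only the following property, for each value of the seed.

**Definition.** A learner is *label-convex* if, for all tasks $\mathcal D,\mathcal D'$ with the same input marginal, all $x$ and all $t\in[0,1]$,
$$f_{\mathcal D}(x)=f_{\mathcal D'}(x)\quad\Longrightarrow\quad f_{t\mathcal D+(1-t)\mathcal D'}(x)=f_{\mathcal D}(x).$$

In words, if the labels of two annotators lead to the same prediction, then so do their pooled labels. The dependence on the input marginal is arbitrary.

The property holds for every *label-linear* learner, meaning one that thresholds a score which is affine in $\eta(\cdot)=\mathbb E[y\mid\cdot\,]$ once the marginal is fixed. Examples include:

- kernel ridge regression, and square-loss gradient flow in the kernel regime, with any kernel or representation built from the unlabeled distribution;
- the same methods after any augmentation that transforms inputs without consulting labels, including mixup;
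- local averaging of labels, linear label propagation, and the Bayes classifier itself;
- any of these scores averaged over test-time noise, even noise that depends on the input and the marginal.

These methods can represent any classifier, so capacity is no obstacle. The question is:

> *Can any label-convex learner find a robust classifier whenever a simple one exists?*

### 2.1 No kernel or unsupervised representation closes the gap

**Our binary classification task.** The input $x$ is uniform on $[-1,1]^d$, and the label distribution depends only on the sign pattern $\sigma=\mathrm{sign}(x)$. Fix a small $\beta>0$, a number $\rho<1$ close to $1$, a large odd $k$ and a large $A$. None of them depends on $d$. We draw three independent ingredients.

1. *Robust features.* Let $w=(i_l,s_l)_{l\le k}$ be i.i.d. uniform in $[d]\times\{\pm1\}$, and define the vote
$$h_w(\sigma)=\mathrm{Maj}(s_1\sigma_{i_1},\dots,s_k\sigma_{i_k}).$$
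Let $m_w(\sigma)$ be its mean when each ballot is reversed independently with probability $(1-\rho)/2$. We write $h_w(x)$ for $h_w(\mathrm{sign}(x))$.

2. *Weak features.* Let $\lambda=A/\sqrt d$, and let $\tau_1,\dots,\tau_d$ be i.i.d. from $\frac12\mathcal N(\lambda,1)+\frac12\mathcal N(-\lambda,1)$. Set $u(\sigma)=\langle\tau,\sigma\rangle/\sqrt d$.

3. *Label noise.* Let $G_0,G_1,\dots$ be independent centered Gaussian processes on $\{\pm1\}^d$ with covariance $K(\langle\sigma,\sigma'\rangle/d)$, where $K(t)=\sum_{j\ge0}t^j/(j+1)^2$.

Put $\varphi(t)=\sin(\beta t)/(\beta t)$, $\psi_0(t)=\sin(\beta t)$, and $\psi_n=\varphi^{(n-1)}$ for $n\ge1$. All of these are bounded by $1$, since $\varphi(t)$ is the average of $\cos(\omega t)$ over $\omega\in[0,\beta]$. The task is defined by
$$\eta=(1-\beta)\,\varphi(u)\,m_w+\beta\xi,\qquad \xi=\sum_{n\ge0}2^{-n-1}\psi_n(u)\sin(\beta G_n).\tag{1}$$

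**Robust classification is easy.** On a typical input $u=O(1)$, so $\varphi(u)\approx1$ and $y$ almost always equals $h_w(x)$. The vote cannot be changed unless one of its $k$ features is near zero. There are at most $(2d)^k$ votes, so adversarial training over them finds a robust one from $O(\log d)$ samples.

**Label-linear classification.** As in the model of Tsipras et al., an adversary can move each feature by $O(1/\sqrt d)$ and reach a point $x'$ with $u\approx A$. Points whose signs have correlation $\theta$ with those of $x'$ then have $u\approx A\theta$. Hence the factor $\varphi(u)$ switches off the signal at points noticeably correlated with $x'$.

The learner could still try to extrapolate from distant labels, using large weights of both signs. The term $\xi$ is designed so that any such attempt amplifies noise more than signal. This leads to our main theorem, proved in Appendix A.

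**Theorem 2.1 (Label-convex learners are not robust).** *For every $\delta>0$ there are constants $k,r,C>0$ and parameters in (1) such that the following hold for all sufficiently large $d$.*

1. *With probability at least $1-\delta$ over the task, $\mathrm{Acc}_r(h_w)\ge1-\delta$.*
2. *For every label-convex learner, with probability at least $1-\delta$ over the task and the seed,*
$$\mathrm{Acc}_{C/\sqrt d}(f_{\mathcal D})\le\tfrac12+\delta.$$

The value $1/2$ cannot be lowered, since a constant classifier essentially attains it. The task must be random, since a learner could have any one solution built in. Applying the theorem with $\delta/n$ shows that using the labels to select among a fixed number $n$ of such learners does not help either.

**Transferability.** The attack in the proof is a single map, determined by $\tau$, that never queries the classifier. The same adversarial examples therefore transfer across all the learners listed above.

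### 2.2 The gap cannot be made larger

One might hope for a task that breaks all these learners at a still smaller radius. A randomized smoothing argument, given in Appendix B, rules this out.

**Theorem 2.2 (The radius $1/\sqrt d$ is attainable).** *For every $r>0$ and $d$ there is a label-linear learner with the following property. On every task where some classifier has $\mathrm{Acc}_r\ge1-\alpha$, it achieves*
$$\mathrm{Acc}_{r/(16\sqrt d)}(f_{\mathcal D})\ge1-5\alpha.$$

Thus the factor $\sqrt d$ that Tsipras et al. found for one algorithm is, up to constants, the price paid by the best label-convex learner.

## 3 The limits of data augmentation

Tsipras et al. discuss the view that adversarial training is a strong form of data augmentation. We now measure how much weaker ordinary augmentation is.

A *label-preserving augmentation* replaces $(z,y)$ by $(x,y)$, where $x$ has a bounded Borel density $\kappa(x\mid z,y)$ with respect to some reference measure. It may depend on the class and on a seed, but it is fixed before the task is seen. Standard training with infinite data and unlimited capacity produces the Bayes classifier of the augmented distribution,
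$$f_{\mathcal D}(x)=\mathrm{sign}\ \mathbb E_{(z,y)\sim\mathcal D}\big[y\,\kappa(x\mid z,y)\big].\tag{2}$$

Unlike the learner of Theorem 2.2, this rule cannot adapt its weights to the input marginal. A rare but dense cluster of mislabeled points controls the prediction on a small region, and in high dimension the $\varepsilon$-neighborhood of that region can be $e^{\Omega(\varepsilon d)}$ times larger. Appendix C shows that no choice of $\kappa$ escapes this.

**Theorem 3.1 (Augmentation is not enough).** *For every $\delta>0$ there are constants $k,r,C>0$ such that, for all sufficiently large $d$, some random task on $[-1,1]^d$ has the following properties. With probability at least $1-\delta$, a vote of $k$ features has $\mathrm{Acc}_r\ge1-\delta$. For every label-preserving augmentation, the classifier (2) has*
$$\mathbb E\,\mathrm{Acc}_{C\log d/d}(f_{\mathcal D})\le\tfrac12+\delta.$$

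The logarithm is necessary, as we prove in Appendix D.

**Theorem 3.2 (The radius $\log d/d$ is attainable).** *For every $r>0$ and $d$ there is a seeded additive-noise augmentation with the following property. On every task where some classifier has $\mathrm{Acc}_r\ge1-\alpha$, the classifier (2) has*
$$\mathbb E\,\mathrm{Acc}_{r\log d/(200d)}(f_{\mathcal D})\ge1-2\alpha-o(1),$$
*where $o(1)\to0$ as $d\to\infty$, uniformly over tasks.*

## 4 Related work

The closest results establish non-robustness for particular models. Besides Tsipras et al. (2019), these include Allen-Zhu and Li (2021) for sparse coding, and Dohmatob and Bietti (2022) and Bombari et al. (2023) for two-layer networks and their kernel approximations. Tsilivis and Kempe (2022) study neural tangent kernel features empirically, and Garg et al. (2018) construct robust features without labels. Theorem 2.1 applies to all kernels and label-free representations at once. It also differs from the separation of Nakkiran (2019), where robust classifiers must be complex.

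Randomized smoothing is due to Lecuyer et al. (2019) and Cohen et al. (2019), and Theorem 2.2 is a direct use of their idea. Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) prove a $1/\sqrt d$ barrier for smoothing *certificates*. Such certificates can greatly underestimate true robustness (Ettedgui et al., 2022). For label-linear scores, we show that the barrier applies to the classifier itself.

Rajput et al. (2019) bound the number of augmented points needed to enforce a margin, whereas we allow infinitely many. Bhattacharjee and Chaudhuri (2020) show that kernel rules are robust on well-separated data, and analyze a label-dependent pruning step for other data. Paleka and Sanyal (2023) relate label noise to the vulnerability of interpolating classifiers.

Several of our tools have earlier sources. Label-convexity is a form of the consistency axiom of voting theory (Young, 1975). Lower bounds against all linear estimators are classical in finite-sample statistics (Donoho and Johnstone, 1998). The heavy-tailed weights in Appendix C were suggested by Cauchy sketches (Indyk, 2006), and the averaging in Appendix D follows the pinning argument (Montanari, 2008).

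## 5 Conclusions and future directions

We have shown that the separation of Tsipras et al. extends to every label-convex learner, with the same optimal gap of $\sqrt d$. Any learner that guarantees more must sometimes reverse a prediction when two labelings that each support it are pooled. For fixed augmentations the gap grows to $d/\log d$.

Our results are asymptotic, and the constants are large. They do not cover methods that are nonlinear in the labels, such as hinge-loss training of restricted models, smoothing of hard predictions, or supervised feature learning. Determining which of these suffice, and finding the thresholds for other norms, remain open.

## A Proof of Theorem 2.1

The plan is to change $w$ so that the correct label of an attacked point is reversed while the learner's prediction stays the same. We choose the constants in the order $\beta,\rho,k,A$, with $\beta\le1/40$. All $o(1)$ terms refer to $d\to\infty$ and are uniform over learners.

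**The vote is robust.** By Peres's theorem (O'Donnell, 2014, Section 5.5), reversing each of $k$ uniform ballots independently with probability $t$ changes their majority with probability $O(\sqrt t)$, uniformly in $k$. Choose $\rho$ so that this probability is at most $\beta$ for $t=(1-\rho)/2$.

With probability $1-o(1)$, the indices $i_l$ are distinct and $\|\tau\|_2^2\le2d$. In that case, using $1-\varphi(t)\le\beta^2t^2/6$,
$$1-\mathbb E_x[h_w\eta]\le2\beta+\mathbb E_x[1-\varphi(u)]+\mathbb E_x[1-h_wm_w]\le5\beta.$$
So $h_w$ has standard error at most $3\beta$. Set $r=\beta/k$. Some $|x_{i_l}|$ is at most $r$ with probability at most $\beta$, and hence
$$\mathrm{Acc}_r(h_w)\ge1-4\beta.\tag{3}$$

**A norm on weights.** For functions $B,F$ on $\{\pm1\}^d$, write $B\cdot F=\sum_\sigma B(\sigma)F(\sigma)$. Juxtaposition denotes the pointwise product. With $q=\langle\sigma,\sigma'\rangle/d$, define
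$$\langle B,F\rangle_j=\sum_{\sigma,\sigma'}B(\sigma)F(\sigma')\,q^j,\qquad \|B\|^2=\sum_{j\ge0}\frac{\langle B,B\rangle_j}{(j+1)^2}.$$
The quantity $\langle B,B\rangle_j$ is the average of $(B\cdot\sigma_{a_1}\cdots\sigma_{a_j})^2$ over $a\in[d]^j$. So each form is positive semidefinite, and $\|\cdot\|$ is a Hilbert norm.

We have $\frac1d\sum_i\langle\sigma_iB,\sigma_iB\rangle_j=\langle B,B\rangle_{j+1}$. This gives the first bound below, and Cauchy–Schwarz gives the second:
$$\sum_i\|\sigma_iB\|^2\le4d\|B\|^2,\qquad \|\langle a,\sigma\rangle B\|\le2\sqrt d\,\|a\|_2\|B\|\quad(a\in\mathbb R^d).\tag{4}$$
For $B\ne0$, define the noise level
$$N_B(\tau)^2=\sum_{n\ge0}4^{-n-1}\|\psi_n(u)B\|^2,$$
and let $M_B(\tau)^2$ be the same sum over $n\ge1$. Both are positive, because the derivatives of the nonzero entire function $\varphi$ have no common zero. Note that $\|\varphi(u)B\|\le4N_B$.

First we show that no choice of weights can cancel the bounded noise $\xi$.

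**Lemma A.1.** *For all $B\neq0$, all $\tau$ and all $c\in\mathbb R$, we have $\Pr_G\big[|B\cdot\xi-c|\le\beta^2N_B/2\big]\le3\beta$.*

*Proof.* Let $\gamma=e^{-\beta^2K(1)/2}\ge1/2$. For centered jointly Gaussian $X,Y$,
$$\mathbb E[\sin X\sin Y]=e^{-(\mathbb EX^2+\mathbb EY^2)/2}\sinh(\mathbb E XY),\qquad \mathbb E[Y\sin X]=e^{-\mathbb EX^2/2}\,\mathbb EXY.$$
Hence the centered process $\sin(\beta G_n)-\gamma\beta G_n$ has covariance $\gamma^2(\sinh(\beta^2K)-\beta^2K)$.

Write $\preceq$ for coefficientwise comparison of power series. Since
$$\sum_{i=0}^j\frac1{(i+1)^2(j-i+1)^2}\le\frac{2K(1)}{(j/2+1)^2}\le\frac{14}{(j+1)^2},$$
we have $K^2\preceq14K$, and so $K^n\preceq14^{n-1}K$. Therefore
$$\sinh(\beta^2K)-\beta^2K\preceq\frac{\sinh(14\beta^2)-14\beta^2}{14}\,K\preceq40\beta^6K.$$
Summing over the independent processes $G_n$ gives $B\cdot\xi=\gamma\beta N_B(Z+R)$, where $Z\sim\mathcal N(0,1)$ and $\mathbb ER^2\le40\beta^4$. The event in the lemma forces either $|R|>\beta$, or $Z$ to lie in a fixed interval of length $4\beta$. Its probability is thus at most $40\beta^2+2\beta\le3\beta$. ∎

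**Reversing the vote.** Fix $v\in\{\pm1\}^d$ and let $\theta_v(\sigma)=\langle v,\sigma\rangle/d$. The ballots at $v$ are $b_l=s_lv_{i_l}$. They are uniform and independent of the indices. Choose $|\sum_lb_l|$ of the majority ballots uniformly at random and reverse their signs $s_l$. Call the result $w^v$.

The new ballots $b'$ are exchangeable and have sum $-\sum_lb_l$, so they are again uniform and independent of the indices. Thus
$$w^v\text{ has the law of }w,\qquad h_{w^v}(v)=-h_w(v).\tag{5}$$

**Lemma A.2.** *There are numbers $\zeta_k\to0$ and $C_k<\infty$, depending only on $k$, such that for all $v,\sigma,B$,*
$$\Pr[h_w(\sigma)\ne h_{w^v}(\sigma)]\le\zeta_k+k|\theta_v(\sigma)|,\tag{6}$$
$$\mathbb E\big(B\cdot(m_w-m_{w^v})\big)^2\le\frac{4\zeta_k}{(1-\rho)^2}\|B\|^2+C_k\|B\|\,\|\theta_vB\|.\tag{7}$$

*Proof.* For $z\in\{\pm1\}^k$ let $H(z)=\mathrm{Maj}(bz)-\mathrm{Maj}(b'z)$. Define $\zeta_k=\Pr[H(z)\ne0]$, where $z$ is uniform and independent of $b,b'$.

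If $H(z)\ne0$, then $|\sum_lb_lz_l|\le2|\sum_{l:b_l\ne b_l'}b_lz_l|$. The sum on the right has second moment $\mathbb E|\sum_lb_l|\le\sqrt k$, so its absolute value exceeds $k^{3/8}$ with probability at most $k^{-1/4}$. The left side is at most $2k^{3/8}$ with probability $O(k^{-1/8})$. Hence $\zeta_k\to0$.

Now put $z_l(\sigma)=v_{i_l}\sigma_{i_l}$, so that $h_w(\sigma)-h_{w^v}(\sigma)=H(z(\sigma))$. The $z_l(\sigma)$ are i.i.d. signs with mean $\theta_v(\sigma)$, independent of $b,b'$. Their joint law is within total variation $k|\theta_v(\sigma)|$ of uniform, which proves (6).

Condition on $b,b'$, and let $\widehat H(S)$ be the Fourier coefficients of $H$. Then
$$m_w(\sigma)-m_{w^v}(\sigma)=\sum_{S\subseteq[k]}\rho^{|S|}\widehat H(S)\prod_{l\in S}z_l(\sigma).$$
Since $\mathbb E[z_l(\sigma)z_l(\sigma')]=q$, the conditional second moment in (7) equals
$$\sum_{S,S'}\rho^{|S|+|S'|}\widehat H(S)\widehat H(S')\,\big\langle\theta_v^{|S\setminus S'|}B,\ \theta_v^{|S'\setminus S|}B\big\rangle_{|S\cap S'|}.$$
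As $(j+1)\rho^j\le1/(1-\rho)$, the terms with $S=S'$ total at most $(1-\rho)^{-2}\|B\|^2\sum_S\widehat H(S)^2$. By Parseval, the last sum has mean $4\zeta_k$.

Every other term contains a factor $\theta_v$. By (4), multiplication by $\theta_v$ has operator norm at most $2$, so such a term is at most $4(k+1)^22^k\|B\|\|\theta_vB\|$. There are at most $4^k$ of them. ∎

Fix $k$ so that $256\,\zeta_k\le\beta^7(1-\rho)^2$. Let $\mathcal D^v$ be the task (1) with $w^v$ in place of $w$, and with the same $\tau$ and $G$. Fix a label-convex learner and its seed.

**Lemma A.3.** *For every $x$ there is $B\ne0$ such that, for all $\tau$ and $v$,*
$$\Pr\big[f_{\mathcal D}(x)\ne f_{\mathcal D^v}(x)\mid\tau\big]\le4\beta+\frac{16C_k}{\beta^6}\cdot\frac{\|\theta_v\varphi(u)B\|}{N_B(\tau)}.$$

*Proof.* Consider all tasks with uniform marginal whose $\eta$ depends only on $\sigma$. The prediction at $x$ splits the cube $[-1,1]^{2^d}$ of such $\eta$ into two convex sets. If one is empty, any $B\neq0$ works. Otherwise they are weakly separated by a hyperplane $B\cdot\eta=c$ with $B\ne0$.

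The predictions can then differ only if $|B\cdot\eta-c|\le|\Delta|$, where $\Delta=(\varphi(u)B)\cdot(m_w-m_{w^v})$. Lemma A.1, applied conditionally on $w$, gives
$$\Pr\big[|B\cdot\eta-c|\le\beta^3N_B/2\big]\le3\beta.$$
By (7), Markov's inequality and $\|\varphi(u)B\|\le4N_B$,
$$\Pr\big[|\Delta|>\beta^3N_B/2\big]\le\frac4{\beta^6}\left(\frac{64\zeta_k}{(1-\rho)^2}+4C_k\frac{\|\theta_v\varphi(u)B\|}{N_B}\right).$$
The choice of $k$ completes the proof. ∎

The next lemma shows that the attack makes this ratio small, whatever the weights are.

**Lemma A.4.** *Fix $B\ne0$ and $v\in\{\pm1\}^d$, and let $\tau\sim\mathcal N(\lambda v,I)$. Then*
$$\mathbb E\,\frac{\|\theta_v\varphi(u)B\|}{N_B(\tau)}\le\frac{2/\beta+41e^{32}}{A}.$$

*Proof.* We have $u=A\theta_v+g$, where $g$ is a centered Gaussian process with covariance $q$. Therefore
$$A\,\theta_v\,\varphi(u)=\psi_0(u)/\beta-g\,\varphi(u).$$
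Since $\|\psi_0(u)B\|\le2N_B$ and $M_B\le N_B$, it suffices to show that $\mathbb E\big[\|g\varphi(u)B\|/M_B\big]\le41e^{32}$.

Write $g_1,u_1$ for the values at $\sigma$, and $g_2,u_2$ for those at $\sigma'$. Two Gaussian integrations by parts give
$$\begin{aligned}\mathbb E[g_1g_2\varphi(u_1)\varphi(u_2)]=\mathbb E\big[&q\,\varphi(u_1)\varphi(u_2)+(1+q^2)\,\varphi'(u_1)\varphi'(u_2)\\&+q\,\varphi''(u_1)\varphi(u_2)+q\,\varphi(u_1)\varphi''(u_2)\big].\end{aligned}$$
Multiply by $B(\sigma)B(\sigma')K(q)$ and sum. Let $F_n=\|\psi_n(u)B\|$, which is at most $2^{n+1}M_B$ for $n\ge1$. Using $tK(t)\preceq4K(t)$ and Cauchy–Schwarz,
$$\mathbb E\|g\varphi(u)B\|^2\le\mathbb E\big[4F_1^2+17F_2^2+8F_1F_3\big]\le1664\,\mathbb EM_B^2.\tag{8}$$

It remains to show that $M_B$ is rarely far below its mean. It is the Hilbert norm of the sequence $(2^{-n-1}\psi_n(u)B)_{n\ge1}$. The derivative of this sequence in $\tau$, along a unit vector $a$, is
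$$\Big(2^{-n-1}\,\tfrac{\langle a,\sigma\rangle}{\sqrt d}\,\psi_{n+1}(u)B\Big)_{n\ge1}.$$
By (4), this has norm at most $4M_B$. So $\log M_B$ is $4$-Lipschitz in $\tau$.

An $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2L^2/2}$ (Boucheron et al., 2013, Theorem 5.5). Taking $t=\pm2$ gives $\mathbb EM_B^2\cdot\mathbb EM_B^{-2}\le e^{64}$. Combining this with (8) by Cauchy–Schwarz proves the claim. ∎

Fix $A$ large enough that, under the law in Lemma A.4, the last term of Lemma A.3 has mean at most $\beta$.

**The attack.** For $p\in(-1,1)^d$, let $Q_p$ have density $\prod_j(1+p_j\,\mathrm{sign}\,x_j)$ with respect to the uniform law on the cube. Let $T_p$ be the coordinatewise inverse of $x_j\mapsto x_j-p_j(1-|x_j|)$. A change of variables shows that
$$T_p\text{ maps the uniform law to }Q_p,\qquad\|T_px-x\|_\infty\le\|p\|_\infty.\tag{9}$$

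Take $p_j=\tanh(\lambda\tau_j)$, draw $x'\sim Q_p$, and let $v=\mathrm{sign}(x')$. The joint density of $(\tau_j,x_j')$ is proportional to
$$e^{-\tau_j^2/2}\cosh(\lambda\tau_j)\big(1+v_j\tanh(\lambda\tau_j)\big)=e^{-\tau_j^2/2+\lambda v_j\tau_j}.$$
So, given $x'$, we have exactly $\tau\sim\mathcal N(\lambda v,I)$.

**Lemma A.5.** *Let $a(\mathcal D)=\mathbb E_{x'\sim Q_p}[f_{\mathcal D}(x')h_w(x')]$, viewed as a function of $(w,\tau,G)$. Then $\mathbb E\,a(\mathcal D)^2\le10\beta+o(1)$.*

*Proof.* Given $\tau$, draw $x',x''$ independently from $Q_p$, and let $v=\mathrm{sign}(x')$. By (5), replacing $w$ with $w^v$ preserves the joint law of $(x',w,\tau,G)$ and reverses $h_w(x')$. Hence
$$2\,\mathbb E\,a(\mathcal D)^2=\mathbb E\Big[h_w(x')\big(f_{\mathcal D}(x')a(\mathcal D)-f_{\mathcal D^v}(x')a(\mathcal D^v)\big)\Big].$$
Writing both values of $a$ as averages over $x''$ gives
$$\mathbb E\,a(\mathcal D)^2\le\Pr[f_{\mathcal D}(x')\ne f_{\mathcal D^v}(x')]+\Pr[f_{\mathcal D}(x'')\ne f_{\mathcal D^v}(x'')]+\Pr[h_w(x'')\ne h_{w^v}(x'')].$$
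Conditioning on $x'$ and applying Lemmas A.3 and A.4 bounds the first term by $5\beta$.

For the other two, condition on $\tau$ and $x''$. The coordinates of $v$ are then independent with means $p_j$. By (4), for any fixed $F$,
$$\mathbb E_v\|\theta_vF\|^2\le\frac{\|\langle p,\sigma\rangle F\|^2+\sum_i\|\sigma_iF\|^2}{d^2}\le\frac{4(\|p\|_2^2+1)}d\|F\|^2.$$
Likewise $\mathbb E_v\,\theta_v(\mathrm{sign}\,x'')^2\le(\|p\|_2^2+1)/d$. Also $\mathbb E\|p\|_2^2\le A^2(1+\lambda^2)=O(1)$. Lemma A.3, with $F=\varphi(u)B$, now bounds the second term by $4\beta+o(1)$. Finally, (6) bounds the third by $\beta+o(1)$. ∎

To respect the perturbation budget, truncate $p$ to $\tilde p_j=p_j\mathbf 1[|\tau_j|\le L]$. The KL divergence of a sign with mean $t$ from a fair sign is at most $t^2$, so
$$\mathbb E\,\mathrm{KL}(Q_p\|Q_{\tilde p})\le A^2\,\mathbb E\big[\tau_1^2\mathbf 1[|\tau_1|>L]\big]\le\beta^2$$
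for a large constant $L$, uniformly in $\lambda\le1$. By Pinsker's inequality, $\mathbb E\,\mathrm{TV}(Q_p,Q_{\tilde p})\le\beta$.

Set $C=AL$. The attack $T_{\tilde p}$ moves points by at most $C/\sqrt d$, which is below $r$ for large $d$. If $f_{\mathcal D}$ is correct on the attacked point, then either it agrees with $h_w$ there or $h_w$ is wrong there. Thus
$$\mathrm{Acc}_{C/\sqrt d}(f_{\mathcal D})\le\frac{1+a(\mathcal D)}2+\mathrm{TV}(Q_p,Q_{\tilde p})+1-\mathrm{Acc}_r(h_w).$$
By (3) and Lemma A.5,
$$\mathbb E\big(\mathrm{Acc}_{C/\sqrt d}(f_{\mathcal D})-\tfrac12\big)_+\le2\sqrt\beta+5\beta+o(1).$$
For small $\beta$ and large $d$ this is at most $\delta^2$. Markov's inequality gives part 2, and (3) gives part 1. ∎

## B Proof of Theorem 2.2

Rescale so that $r=1$. Let $\chi(t)=\cos^2(\pi t/2)\mathbf 1[|t|\le1]$, and let $Z$ have density $H=\chi^{\otimes d}$. Define $\tilde\eta(t)=\mathbb E[y\mid x+Z=t]$, with value $0$ where the density of $x+Z$ vanishes. The learner outputs the sign of
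$$F(x)=\mathbb E_Z\,\tilde\eta(x+Z).$$
For a fixed marginal, $F$ is linear in $\eta$.

Since $\|Z\|_\infty\le1$, the robust classifier predicts $y$ from $x+Z$ with error at most $\alpha$. So $\mathbb E[1-|\tilde\eta(x+Z)|]\le2\alpha$, and
$$\mathbb E[1-yF(x)]=\mathbb E[1-\tilde\eta(x+Z)^2]\le4\alpha.$$
By Markov's inequality, $yF(x)>1/5$ with probability at least $1-5\alpha$.

For any shift $v$,
$$|F(x+v)-F(x)|\le\|H(\cdot-v)-H\|_{L^1}\le2\|\sqrt H(\cdot-v)-\sqrt H\|_{L^2}\le2\|\partial_v\sqrt H\|_{L^2}=\pi\|v\|_2.$$
The last step uses that the partial derivatives of $\sqrt H$ are orthogonal and have norm $\pi/2$. If $\|v\|_\infty\le1/(16\sqrt d)$, the change is at most $\pi/16<1/5$. ∎

## C Proof of Theorem 3.1

The proof rests on a dichotomy. A rule that gives little weight to points correlated with $x$ is inaccurate at $x$. A rule that gives them substantial weight can be steered toward a dense cluster.

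Let $\mu$ be the uniform law on the cube, and $\mu_\sigma$ the uniform law on its orthant $\sigma$. Fix a small $\beta$ and an odd $k$ with $\zeta_k\le\beta^2$, where $\zeta_k$ is from Lemma A.2. Put $\theta_0=\beta^2/k$ and $\varepsilon=5\log d/(\theta_0d)$. We attack at radius $2\varepsilon$.

Draw $w$ as before. Independently draw $U_y$ and $U_{\sigma,y}$ uniform in $[0,1]$, and $W_\sigma$ with $\Pr[W_\sigma>t]=1/t$ for $t\ge1$. The task is the normalized sum of:

- mass $1$ with $x\sim\mu$ and label $h_w(x)$;
- for each $y$, mass $\beta U_y$ with $x\sim\mu$ and label $y$;
- for each $\sigma$ and $y$, mass $2^{-d}d^{-2}W_\sigma U_{\sigma,y}$ with $x\sim\mu_\sigma$ and label $y$.

All $W_\sigma$ are at most $d2^d$ except with probability $1/d$, and $\mathbb E\min(W_\sigma,d2^d)=O(d)$. So with probability $1-o(1)$ the last two parts have total mass at most $3\beta$, and then $\mathrm{Acc}_{\beta/k}(h_w)\ge1-4\beta$.

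Let $P(x)$ be the probability, over the task, that $f_{\mathcal D}$ equals $h_w(x)$ on the whole ball of radius $2\varepsilon$ about $x$. Then
$$\mathbb E\,\mathrm{Acc}_{2\varepsilon}(f_{\mathcal D})\le\int P\,d\mu+3\beta+o(1).$$

Fix the seed, and define
$$Z(x)=\sum_y\int\kappa(x\mid z,y)\,d\mu(z),\qquad\pi_x(\sigma)=\frac{2^{-d}}{Z(x)}\sum_y\int\kappa(x\mid z,y)\,d\mu_\sigma(z).$$
If $Z(x)=0$, set $\pi_x=0$. The prediction at such a point is constant, so $P(x)\le1/2$. Otherwise $\pi_x$ is a probability vector, and
$$f_{\mathcal D}(x)=\mathrm{sign}\big(\tfrac12\,\pi_x\cdot h_w+\Xi(x)\big),$$
where $\Xi(x)$ is affine in the $U$ variables and does not depend on $w$. Let
$$M(x)=\sum_\sigma\sup_{\|x'-x\|_\infty\le2\varepsilon}\pi_{x'}(\sigma),\qquad\ell(x)=\pi_x\{\sigma:|\theta_{\mathrm{sign}(x)}(\sigma)|>\theta_0\}.$$

**Case 1: $\ell(x)\le\beta^2$.** Let $v=\mathrm{sign}(x)$ and $\Delta=\frac12\pi_x\cdot(h_w-h_{w^v})$. By (6), $\mathbb E|\Delta|\le3\beta^2$. Replacing $w$ with $w^v$ changes the prediction only if $\Xi(x)$ lies in an interval of length $|\Delta|$ determined by $w,w^v$. One of $U_{+1},U_{-1}$ has a coefficient of magnitude at least $\beta/2$ in $\Xi(x)$, so this has probability at most $6\beta$. By (5), $P(x)\le1/2+3\beta$.

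**Case 2: $M(x)>d^4$.** Choose points $x_\sigma$ in the ball with $\sum_\sigma\pi_{x_\sigma}(\sigma)>d^4$. The events $W_\sigma\pi_{x_\sigma}(\sigma)\ge d^3$ are independent, and their probabilities sum to more than $d$. So one of them occurs with probability at least $1-e^{-d}$.

Condition on $W$ and pick such a $\sigma$. One of $U_{\sigma,\pm1}$ has a coefficient of magnitude at least $d/2$ in $\Xi(x_\sigma)$. Hence $|\Xi(x_\sigma)|>1/2$ except with probability $2/d$. In that event the prediction at $x_\sigma$ does not depend on $w$, while $h_w(x)$ is a fair sign. Thus $P(x)\le1/2+o(1)$.

**The remaining points are rare.** Let $S=\{x\in[-1,1]^d:\ell(x)>\beta^2,\ M(x)\le d^4\}$. For $s=\pm1$, the density of $Q_{s\varepsilon\sigma}$ with respect to $\mu$ is at least $e^{\varepsilon\theta_0d-\varepsilon^2d}\ge d^5/2$ wherever $s\,\theta_{\mathrm{sign}(x)}(\sigma)>\theta_0$. By (9),
$$\beta^2\mu(S)\le\int_S\ell\,d\mu\le\frac2{d^5}\int\sum_{s,\sigma}\mathbf 1_S(T_{s\varepsilon\sigma}x)\,\pi_{T_{s\varepsilon\sigma}x}(\sigma)\,d\mu(x).$$
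For fixed $x$, all the points $T_{s\varepsilon\sigma}x$ are within $2\varepsilon$ of one another. If one of them lies in $S$, the inner sum is therefore at most $2d^4$. Otherwise it is zero. So $\mu(S)\le4/(\beta^2d)$.

Altogether $\mathbb E\,\mathrm{Acc}_{2\varepsilon}(f_{\mathcal D})\le1/2+6\beta+o(1)$. Take $\beta=\delta/7$. ∎

## D Proof of Theorem 3.2

The idea is that lowering the noise on a few random coordinates barely changes the posterior mean of the label. We express the effect of an adversarial shift through such changes.

Rescale so that $r=2$, and let $\varepsilon=\log d/(100d)$. Let $Z,Z'$ be independent with density $\chi^{\otimes d}$, as in Appendix B. For $J\subseteq[d]$, let $Z^J_i=Z_i+Z_i'\mathbf 1[i\notin J]$. Write $p_J$ for the density of $X_J=x+Z^J$, and set
$$\eta_J(t)=\mathbb E[y\mid X_J=t],\qquad V(J)=\mathbb E\,\eta_J(X_J)^2,$$
with $\eta_J=0$ where $p_J=0$. If $I\cap J=\emptyset$, then $X_J$ is $X_{J\cup I}$ plus independent noise. Therefore
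$$\mathbb E\big(\eta_{J\cup I}(X_{J\cup I})-\eta_J(X_J)\big)^2=V(J\cup I)-V(J).\tag{10}$$

**The augmentation.** Let $m=\lceil\sqrt d\rceil$. The seed consists of a uniform $s\in\{0,\dots,m-1\}$, a uniform set $J$ of size $s$, and an offset $z_0$ distributed as $Z^J$. We augment each input by adding $Z^J-z_0$, with fresh $Z^J$.

The classifier (2) is then $\mathrm{sign}\,\eta_J(x+z_0)$, and given $J$ the pair $(x+z_0,y)$ has the law of $(X_J,y)$. Since $\|Z^J\|_\infty\le2$, the Bayes error given $X_J$ is at most $\alpha$. Comparing pointwise with the conditional Bayes error gives
$$\Pr[y\eta_J(X_J)\le\gamma]\le\frac{2\alpha}{1-\gamma}\qquad(0<\gamma<1).$$
It therefore suffices to show that, with probability $1-o(1)$,
$$\sup_{\|v\|_\infty\le\varepsilon}|\eta_J(X_J+v)-\eta_J(X_J)|\le15\,d^{-0.02}.\tag{11}$$

**The numerator.** The function $\sqrt\chi$ is $(\pi/2)$-Lipschitz. So for $|v_i|\le\varepsilon$,
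$$|\chi(\cdot+v_i)-\chi|\le a+b,\qquad a=\pi\varepsilon\sqrt\chi,\quad b=\tfrac{\pi^2\varepsilon^2}4\mathbf 1_{[-2,2]}.$$
Here $\int a=4\varepsilon$, $\int b\le10\varepsilon^2$ and $\int_{-1}^1a^2/\chi\le(5\varepsilon)^2$. Let
$$E(t)=\sup_{\|v\|_\infty\le\varepsilon}p_J(t+v)\,|\eta_J(t+v)-\eta_J(t)|.$$
The expression under the supremum is
$$\Big|\mathbb E_{x,y}\Big[(y-\eta_J(t))\prod_i\chi_i(t_i+v_i-x_i)\Big]\Big|,$$
where $\chi_i=\chi$ on $J$ and $\chi_i=\chi*\chi$ elsewhere. In each coordinate, place the shift on one factor $\chi$ and write that factor as $\chi+(\chi(\cdot+v_i)-\chi)$. Expand over the set $I$ of coordinates that take the difference. The term $I=\emptyset$ vanishes. In the others, bound each difference by $a+b$ and expand again.

Consider first the terms with a factor $b$, or with $I\cap J\ne\emptyset$. Using $|y-\eta_J|\le2$, their total integral over $t$ is at most
$$2(10\varepsilon^2d+4\varepsilon m)(1+4\varepsilon+10\varepsilon^2)^d=O(d^{-0.4}).$$
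In each remaining term, take the expectation over $(x,y)$ before the absolute value. The term is then
$$\int_{\mathbb R^I}p_{J\cup I}(t-z)\,|\eta_{J\cup I}(t-z)-\eta_J(t)|\prod_{i\in I}a(z_i)\,dz.$$
By Cauchy–Schwarz and (10), its integral over $t$ is at most $(5\varepsilon)^{|I|}\sqrt{V(J\cup I)-V(J)}$.

The average of $V$ over sets of a given size lies in $[0,1]$ and is nondecreasing in the size. Telescoping over $s$ shows that adding $j$ random coordinates to $J$ raises $V$ by at most $j/m$ in expectation. Hence, using $\sqrt j\le2^j$,
$$\mathbb E_J\int E(t)\,dt\le\sum_j\binom dj(5\varepsilon)^j\sqrt{j/m}+O(d^{-0.4})\le\frac{e^{10\varepsilon d}}{\sqrt m}+O(d^{-0.4})=O(d^{-0.15}).$$
By Markov's inequality, $E(X_J)\le d^{-0.1}p_J(X_J)$ with probability $1-o(1)$.

**The denominator.** The same Lipschitz bound gives $\chi(\cdot+v_i)\ge(\chi-a)_+$. With $Y_i=a(Z_i)/\chi(Z_i)$, it follows that
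$$\inf_{\|v\|_\infty\le\varepsilon}\frac{p_J(X_J+v)}{p_J(X_J)}\ge\mathbb E\Big[\prod_i(1-Y_i)_+\ \Big|\ X_J,J\Big].$$
The $Y_i$ are independent, with mean $4\varepsilon$ and second moment at most $25\varepsilon^2$. Since $\varepsilon^2d\to0$, with probability $1-o(1)$ we have $\max_iY_i\le1/2$ and $\sum_iY_i\le4\varepsilon d+1$. On that event, the product is at least $e^{-2}d^{-0.08}$.

By Markov's inequality, this event has conditional probability at least $1/2$ for all but an $o(1)$ fraction of $(X_J,J)$. For those values, the infimum is at least $d^{-0.08}/15$. Dividing the numerator bound by this one proves (11). ∎
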